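# How many actions does social learning need? A sharp threshold with private and common values

Claude

*Autonomous unpublished manuscript*

**Summary.** Agents choose in sequence among $A$ actions, after seeing all earlier choices and one of $S$ signals about a finite state. Payoffs are the sum of a common and a private value. Private values are independent and may be distributed differently across agents, subject to uniform full support and analytic choice probabilities. We show that the following statement is true if and only if $A\ge S/2+2$: for any number of states, almost all payoffs and signal structures, and all such private values, the state is learned from almost every prior. When $A,S\ge3$ and there are $(A-1)(S-1)+1$ states, failure is generically possible exactly when an interior cascade belief exists and the signal distributions of the states lie on an ellipsoid. The failures disprove a conjecture of Goeree, Palfrey and Rogers (2006). We also prove a stationary ergodic version of their conjecture that, under their rank condition, learning survives correlation in private values.

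**Keywords and Phrases:** Social learning, Information aggregation, Heterogeneous preferences.

**JEL Classification Numbers:** C72, D82, D83.

## 1 Introduction

Does diversity of tastes make a society learn? With identical preferences and bounded signals, agents who observe each other's choices come to ignore their own information (Banerjee, 1992; Bikhchandani et al., 1992). Goeree, Palfrey and Rogers (2006), henceforth GPR, showed that additive private values with full support restore complete learning. Their theorem needs a rank condition on the common values, called admissibility, which requires at least as many actions as states.

Usually there are more states than actions. There can then be cascade beliefs, at which signals are informative but leave all expected payoff differences unchanged. GPR argued that almost no prior leads to such a belief in finite time, and conjectured that learning is complete from almost every prior. The difficulty is that beliefs might converge to a cascade belief without ever reaching one.

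We determine how many actions are needed to exclude this. Call a payoff matrix and signal structure *revealing* if learning is complete from almost every prior, for every sequence of private-value distributions with uniform full support and analytic choice probabilities. As in GPR, these distributions may differ across agents. Theorem 3 states that generic environments are revealing for every number of states if and only if
$$A\ \ge\ S/2+2 .$$
With ten signals, for instance, seven actions suffice however many states there are, and six do not. No fixed number of actions suffices for all signal spaces.

The threshold has a geometric source. To second order, observing an action changes the log-probability of each state by a concave quadratic function of that state's signal distribution. The quadratic terms accumulate and act as a clock. With many actions, a given cascade belief can be approached only at one reading of this clock, and a martingale cannot arrange to stop at a prescribed place and time.

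If the signal distributions lie on an ellipsoid, however, the quadratic terms can cancel and the clock disappears. We then construct private values under which an isolated cascade belief attracts all nearby priors with high probability. For $A,S\ge3$, cascade beliefs first appear robustly with $(A-1)(S-1)+1$ states. There the ellipsoid condition is generically necessary and sufficient for them to obstruct learning (Theorem 2). With three actions, three signals and five states, the answer depends on whether the conic through five points is an ellipse or a hyperbola.

For $A\ge 3$ the private values in our construction vary across agents and are tailored to the payoffs and signals. They can be taken either to cycle through finitely many full-support densities or to have analytic choice probabilities. For $A=2$, identically distributed logit shocks suffice.

GPR also conjectured that their theorem survives correlation of private values across agents and with signals. Theorem 4 proves this for stationary ergodic processes, provided that the marginal law of a private value does not depend on the state and signals remain informative given that value.

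Several papers are related. Lee (1993) obtains learning from rich action spaces. Arieli and Mueller-Frank (2021) and Kartik et al. (2024) study learning from every prior with many states and common preferences. In that setting, Chen (2026) shows that learning can occur from generic priors outside a cascade region. Smith and Sørensen (2000) discovered locally stable confounding beliefs with two states and opposed preferences, and our two-action argument adapts their stability argument. Wang (2021) shows that public payoff shocks generically remove their confounding beliefs. Kaji et al. (2026) find incomplete learning by a single agent who follows a smooth decision rule.

With three or more actions, the linear stability argument is unavailable at the cascade beliefs we study, because the linearized dynamics leave $(A-2)(S-1)$ coordinates fixed. Our construction steers these coordinates through the second-order terms. The expansion into a linear and a quadratic tilt is familiar from stochastic localization (Eldan, 2013). The deviation used for Theorem 4 resembles the one that Mossel et al. (2020) use with mixing signals. Awaya and Krishna (2026) study Markov signals with pure common values, where herds persist.

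Section 2 sets out the model and Section 3 describes beliefs. Section 4 proves convergence above the threshold. Section 5 constructs the failures, and Section 6 combines the two. Section 7 treats correlation and Section 8 concludes. Three algebraic lemmas are proved in the Appendix.

## 2 The model

Agents $t=1,2,\dots$ each choose an action $a^t\in\{0,\dots,m\}$, where $A=m+1\ge2$. Agent $t$ observes the history $h^t=(a^1,\dots,a^{t-1})$. The state $k\in\{1,\dots,K\}$ is drawn from a common prior with full support.

### 2.1 Signals

Agent $t$ privately observes $s^t\in\{0,\dots,n\}$, where $S=n+1\ge2$. Given state $k$, signals are independent and equal $s$ with probability $q_{sk}>0$. We write $Q=(q_{sk})$ and represent the signal distribution of state $k$ by
$$y_k=(q_{1k},\dots,q_{nk})\in\mathbb R^n .$$
The polynomials of degree at most two on $\mathbb R^n$ with no constant term form a space of dimension $\ell=n(n+3)/2$. Note that
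$$A\ge S/2+2\iff mn\ge\ell. \tag{2.1}$$

### 2.2 Payoffs

Action $a$ pays $v^t_a+\Pi_{ak}$ in state $k$, where $0<\Pi_{ak}<1$. We write $\Pi_a$ for row $a$ of $\Pi$. The privately observed vector $v^t\in\mathbb R^A$ has a commonly known distribution $F^t$ with a density. Except in Section 7, the $v^t$ are independent of each other, the state and the signals. Let $C^t_a(u)$ be the probability that $a$ maximizes $u_a+v^t_a$.

**Assumption 1.** *There is a measure $\underline F$ whose support contains $[0,1]^A$ such that $F^t\ge\underline F$ for all $t$.*

**Assumption 2.** *Each $C^t$ is real analytic.*

Assumption 1 makes GPR's support condition uniform over agents, so that diversity cannot fade away. It implies that, for some $c_0>0$, every action has probability at least $c_0$ at every date and every private belief. Identically distributed logit or probit shocks satisfy both assumptions.

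We call $(\Pi,Q)$ the *environment*. "Almost every" refers to Lebesgue measure. Learning is *complete* if the public belief converges almost surely to the point mass on the true state.

**Definition 1.** *An environment is revealing if, for every sequence $(F^t)$ satisfying Assumptions 1 and 2, learning is complete from almost every prior.*

## 3 Public and private beliefs

Assumption 1 is in force in Sections 3 and 4. The public belief $P^t=\Pr(\cdot\mid h^t)$ is a bounded martingale. Its limit $P^\infty$ is the posterior given the whole history, so learning is complete if and only if $P^\infty$ is almost surely degenerate.

At public belief $P$, signal $s$ has probability $\bar q_s=\sum_kP_kq_{sk}$. It leads to the vector $u_s$ of expected common values, with $u_{s,a}=\sum_kP_kq_{sk}\Pi_{ak}/\bar q_s$. For $b=1,\dots,m$, put $X^b_k=\Pi_{bk}-\Pi_{0k}$ and define $D^b(P)\in\mathbb R^n$ by
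$$D^b_s=(u_{s,b}-u_{s,0})-(u_{0,b}-u_{0,0}).$$
Signal $s$ shifts the expectation of $X^b$ by $\operatorname{Cov}_P(X^b,q_s)/\bar q_s$. Hence
$$D^b=G\operatorname{Cov}_P(X^b,y),\qquad G=\operatorname{diag}(1/\bar q_1,\dots,1/\bar q_n)+\mathbf 1\mathbf 1^\top/\bar q_0, \tag{3.1}$$
and $G$ is positive definite.

**Definition 2.** *A cascade belief is a nondegenerate belief at which $D=(D^1,\dots,D^m)$ vanishes. The set of cascade beliefs with full support is $Z$.*

We identify an interior belief with $\lambda=(\log P_k)_k$ in $V=\mathbb R^K/\mathbb R\mathbf 1$. Suppose agent $t$ chooses $a$, and put $\zeta_s=C^t_a(u_s)/C^t_a(u_0)-1$ for $s=1,\dots,n$. Bayes' rule gives
$$\lambda^{t+1}-\lambda^t=\big(\log(1+\zeta\cdot y_k)\big)_k=\big(\zeta\cdot y_k-\tfrac12(\zeta\cdot y_k)^2\big)_k+O(|\zeta|^3). \tag{3.2}$$
Here $c_0\le1+\zeta\cdot y_k\le1/c_0$. So if the points $y_k$, $k\in\Omega$, affinely span $\mathbb R^n$, then $|\zeta|$ is comparable to the largest change in log-odds between states in $\Omega$.

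Let $H\subseteq L\subseteq V$ be the subspaces of vectors $(p(y_k))_k$ with $p$ affine and with $p$ of degree at most two, respectively.

**Lemma 1.** *If $D(P^t)\neq0$, then some action has $\zeta\ne0$. Moreover $D(P^\infty)=0$ almost surely.*

*Proof.* Let $\bar u=\Pi P^t=\sum_s\bar q_su_s$. Then
$$\mathbb E\big[\Pi_{a^t}(P^{t+1}-P^t)\mid h^t\big]=\sum_s\bar q_s\big(C^t(u_s)-C^t(\bar u)\big)\cdot(u_s-\bar u).$$
A type $v$ who chooses $a$ at $u_s$ and $a'$ at $\bar u$ contributes $(u_s-\bar u)_a-(u_s-\bar u)_{a'}$ to the inner product. Apart from ties, this is positive whenever $a\ne a'$. The right side is therefore at least $\Gamma(P^t)$, the same expression computed with $\underline F$. The function $\Gamma$ is continuous and nonnegative.

If $D(P)\neq0$, then $(u_s-\bar u)_a>(u_s-\bar u)_{a'}$ for some $s,a,a'$. The type $\mathbf 1-\bar u\in(0,1)^A$ is indifferent among all actions at $\bar u$. An open set of nearby types chooses $a'$ at $\bar u$ and not at $u_s$, so $\Gamma(P)>0$. This proves the first claim. The left side of the display tends to zero in mean, so $\mathbb E\,\Gamma(P^\infty)=0$, which proves the second. $\square$

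We use standard facts about the dimension of semialgebraic sets (Bochnak et al., 1998).

**Lemma 2.** *Let $A\ge3$. For almost every environment, $\dim Z\le K-1-mn$, and from every prior $P^\infty$ is almost surely degenerate or in $Z$.*

Negative dimension means that $Z$ is empty. So for $A\ge3$ and $K\le mn$, learning is generically complete from every prior.

*Proof.* Fix points $y_k$ in affine general position and a set $\Omega$ of at least two states. For $P$ with support $\Omega$, the equation $D(P)=0$ imposes $m\min(n,|\Omega|-1)$ independent linear conditions on $X$. Counting the dimension of the set of pairs $(X,P)$ shows that, for almost every $X$, the cascade beliefs with support $\Omega$ have dimension at most
$$|\Omega|-1-m\min(n,|\Omega|-1).$$
This is negative if $|\Omega|\le n+1$. The bound on $\dim Z$ follows, and the $y_k$ in the support of any cascade belief affinely span $\mathbb R^n$.

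Suppose $P^\infty$ is a cascade belief with support $\Omega$. The increments of a bounded martingale are almost surely square summable, so $\sum_t|\zeta^t|^2<\infty$. Log-odds within $\Omega$ converge, so by (3.2) the series $\sum_t\zeta^t$ converges. By (3.2) again all log-odds converge, and $P^\infty$ has full support. $\square$

Call a prior *ordinary* if no finite history leads from it to $Z$. The next lemma is GPR's counting argument, justified here by Assumption 2.

**Lemma 3.** *If $Z$ is null and Assumption 2 holds, almost every prior is ordinary.*

*Proof.* For each date and action, (3.2) defines an analytic map of $V$. It is the identity plus a function of $P$ that is smooth on the closed simplex. Since $dP/d\lambda\to0$ at a vertex, its Jacobian determinant tends to one there. The determinant is therefore nonzero almost everywhere, and preimages of null sets are null. There are only countably many finite histories. $\square$

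## 4 Convergence

We first make the clock argument precise.

**Lemma 4.** *Suppose the $y_k$ affinely span $\mathbb R^n$ and the prior is ordinary. Let $U\subset V$ be compact, $\tau:U\to\mathbb R$ continuous, and $\pi:V/H\to V$ Lipschitz. Assume that:*

*(i) for some $c>0$, every step that begins and ends in $U$ satisfies $c|\zeta|^2\le\Delta\tau\le|\zeta|^2/c$;*

*(ii) almost surely, if beliefs converge to $\lambda^\infty\in U$, then $\tau(\lambda^\infty)=0$ and $\lambda^\infty=\pi(\lambda^\infty+H)$.*

*Then the probability that beliefs eventually remain in $U$ is zero.*

*Proof.* Fix $t_0$ and let $\mathcal E$ be the event that $\lambda^t\in U$ for all $t\ge t_0$. By Lemma 1, each step has $\zeta\neq0$ with conditional probability at least $c_0$, so infinitely many do. Almost surely on $\mathcal E$, therefore, $\tau(\lambda^t)$ is strictly negative for all $t\geq t_0$ and increases to zero.

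Condition on a history $h^t$ that has stayed in $U$ since $t_0$, with $\tau(\lambda^t)=-\rho^2$ and $0<\rho\le1$. Put $\eta=1-\Pr(\mathcal E\mid h^t)$ and suppose $\eta\le c_0/2$. Let $\sigma\geq t$ be the first date at which some action would take the belief out of $U\cap\{\tau<0\}$. That action has probability at least $c_0$, so $\Pr(\sigma<\infty)\le\eta/c_0\le1/2$.

The martingale increment $M=P^\sigma-P^t$ has mean zero. Below, the $c_i$ are positive constants independent of the history. On $U$, $|\Delta P|$ is comparable to $|\zeta|$. By (i), the quadratic variation of $M$ is at most $c_1\rho^2$. On $\{\sigma=\infty\}$ it is at least $c_2\rho^2$, by (i) and (ii). Using Burkholder's inequality for the fourth moment,
$$\mathbb E|M|^2\ge c_2\rho^2/2,\qquad \mathbb E|M|^4\le c_3\rho^4 .$$

By (3.2), $\lambda+H$ moves by $O(|\zeta|^2)$ at each step. On $\{\sigma=\infty\}$, condition (ii) thus gives $\lambda^\infty=\pi(\lambda^t+H)+O(\rho^2)$. So there is a vector $\mu$, determined by $h^t$, with $|M-\mu|\le c_4\rho^2$ on that event. The event has probability at least $1/2$, so the fourth-moment bound gives $|\mu|=O(\rho)$ and $\mathbb E|M-\mu|^4=O(\rho^4)$. By the Cauchy–Schwarz inequality,
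$$c_2\rho^2/2\le\mathbb E|M|^2\le\mathbb E|M-\mu|^2\le c_4^2\rho^4+c_5\rho^2\sqrt\eta .$$
Thus $\rho$ and $\eta$ cannot both be small. But almost surely on $\mathcal E$ we have $\rho\to0$ and, by Lévy's zero–one law, $\eta\to0$. Hence $\Pr(\mathcal E)=0$. $\square$

To find a clock, we need to know that beliefs cannot slide along $Z$ in the directions of $L$. The Appendix derives this from a theorem of Ax (1971).

**Lemma 5.** *Let $K>\ell$. For almost every $Q$, no semialgebraic set of interior beliefs of dimension at most $K-1-\ell$ contains a nonconstant analytic curve whose velocity in $V$ always lies in $L$.*

**Theorem 1.** *If $A\ge S/2+2$, then for every $K$ almost every environment is revealing.*

*Proof.* We have $A\geq3$, so by Lemma 2 we may assume $K>mn$. By (2.1), $K>\ell$ and $\dim Z\le K-1-\ell$. Generically $\dim L=\ell$ and the $y_k$ affinely span $\mathbb R^n$. By Lemma 3 it suffices to consider an ordinary prior.

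We define closed semialgebraic subsets $Z=Z_0\supset Z_1\supset\cdots$ of the open simplex. A nonempty $Z_i$ contains a relatively open semialgebraic analytic manifold whose complement in $Z_i$ has smaller dimension. Consider the points of this manifold at which the tangent space, taken in $V$, meets $L$ nontrivially. They form a relatively closed set, which is semialgebraic because $d\lambda_k=dP_k/P_k$.

This set has empty interior. Otherwise the intersection with $L$ would have constant positive rank on an open subset, and an integral curve of a nonvanishing analytic section would contradict Lemma 5. Let $Z_i^\circ$ be the rest of the manifold and put $Z_{i+1}=Z_i\setminus Z_i^\circ$. The dimensions decrease, so some $Z_i$ is empty.

We show by induction that $P^\infty$ is almost surely degenerate or in $Z_i$. Lemma 2 is the case $i=0$. Assume the claim for $i$ and take $\lambda^*\in Z_i^\circ$. Choose a complement of $L$ in $V$ that contains the tangent space at $\lambda^*$. Introduce linear coordinates by
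$$\lambda-\lambda^*=\big(\theta\cdot y_k-\tfrac12y_k^\top\Lambda y_k\big)_k+r,$$
with $\Lambda$ symmetric and $r$ in the complement. On a small closed ball $U$ about $\lambda^*$, the points of $Z_i$ satisfy $\theta=\theta^*(r)$ and $\Lambda=\Lambda^*(r)$, for some globally Lipschitz functions $\theta^*,\Lambda^*$.

Put $\tau=\operatorname{tr}\Lambda-\operatorname{tr}\Lambda^*(r)$, and let $\pi(\lambda+H)$ be the point with coordinates $(\theta^*(r),\Lambda^*(r),r)$. Condition (ii) of Lemma 4 follows from the induction hypothesis. By (3.2), $\Delta\Lambda=\zeta\zeta^\top+O(|\zeta|^3)$ and $\Delta r=O(|\zeta|^3)$. Hence $\Delta\tau=|\zeta|^2+O(|\zeta|^3)$, and (i) holds if $U$ is small.

So $P^\infty$ almost surely lies outside the interior of $U$. Countably many such interiors cover $Z_i^\circ$, which completes the induction. $\square$

## 5 Dynamics near a cascade belief

### 5.1 Local coordinates

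Suppose the $y_k$ affinely span $\mathbb R^n$, and identify $\theta\in\mathbb R^n$ with $(\theta\cdot y_k)_k\in H$. Let
$$\mathcal N=\Big\{\nu\in\mathbb R^K:\sum_k\nu_k=0,\ \sum_k\nu_ky_k=0\Big\},\qquad \Sigma(\nu)=\sum_k\nu_ky_ky_k^\top .$$
Fix $P^*\in Z$, write $\xi=\lambda-\lambda^*$, and let bars denote means under $P^*$. The cascade condition says that the vectors $\nu^b=\big(P^*_k(X^b_k-\bar X^b)\big)_k$ lie in $\mathcal N$. By (3.1), the derivative $E_b:V\to H$ of $D^b$ at $P^*$ and its restriction $M_b$ to $H$ are
$$E_b\xi=G\sum_k\xi_k\nu^b_k(y_k-\bar y),\qquad M_b=G\,\Sigma(\nu^b). \tag{5.1}$$
Each $M_b$ is similar to a symmetric matrix. Until Section 5.4 we assume $m,n\ge2$ and $K=mn+1$.

**Definition 3.** *The belief $P^*$ is simple if:*

*(a) the map $(E_1,\dots,E_m):V\to H^m$ and all the $M_b$ are invertible;*

*(b) the eigenvalues $\mu_i$ of $M_1$ and their differences $\mu_i-\mu_j$, $i\ne j$, are $n^2$ distinct numbers;*

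*(c) in an eigenbasis of $M_1$, no entry of $M_2$ is zero.*

**Definition 4.** *The matrix $Q$ is elliptic if $L=V$ and the $y_k$ lie on an ellipsoid, that is, in the zero set of a quadratic polynomial with positive definite quadratic part.*

**Lemma 6.** *For almost every environment, all beliefs in $Z$ are simple. If $mn<\ell$, there is a nonempty open set of environments in which $Q$ is elliptic and $Z$ contains a simple belief.*

*Proof.* See Appendix.

Suppose now that $P^*$ is simple and $Q$ is elliptic. Put $W=\ker E_1$ and $d=\dim W=mn-n$, and write $\xi=(\theta,w)\in H\oplus W$. Let $N(\zeta)$ be the $W$-component of $\big(-\frac12(\zeta\cdot y_k)^2\big)_k$. Then (3.2) becomes
$$\theta'=\theta+\zeta+O(|\zeta|^2),\qquad w'=w+N(\zeta)+O(|\zeta|^3). \tag{5.2}$$
To remove a deviation $w$ of size $\delta$, we must therefore generate steps of size $\sqrt\delta$ in the right directions.

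A *word* is a finite sequence of linear maps $I+gE_b$, with $g\in\mathbb R$ and $1\le b\le m$. It *realizes* the composition of these maps.

**Lemma 7.** *(i) Every linear map $(\theta,w)\mapsto(R\theta+Bw,w)$ is realized by a word.*

*(ii) Let $e\in H\setminus\{0\}$, $z\in W$ and $\varepsilon>0$. Some word realizes $(\theta,w)\mapsto(0,w)$ and, along the orbit of $(e,0)$, has increments $\zeta^j\in H$ with $\big|\sum_jN(\zeta^j)-z\big|<\varepsilon$.*

*Proof.* See Appendix.

### 5.2 Private values

Let $u^*=\Pi P^*$ and $x^b_s=(u_{s,b}-u_{s,0})-(u^*_b-u^*_0)$. These are smooth functions of $\xi$ that vanish at zero, and $D^b_s=x^b_s-x^b_0$. Fix a small $\beta>0$. Constants in $O(\cdot)$ may depend on $\beta$.

Let $\varphi$ be one of the monotone functions
$$gx\quad(g\in\mathbb R),\qquad x_+^{3/4},\qquad \operatorname{sgn}(x)|x|^{2/3}.$$
An agent of *kind* $(b,\varphi)$ has a *usual action*, which is $b$ if $\varphi$ is nondecreasing and $0$ otherwise. Her private values are drawn from a mixture of three densities.

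1. With probability $1-2\beta$, the usual action is dominant.
2. With probability $\beta$, all actions other than $0$ and $b$ are dominated. The difference $v_0-v_b$ is distributed so that the usual action has probability $\frac12+\kappa\varphi(x^b_s)$ for small $x^b_s$.
3. With probability $\beta$, the density is proportional to $e^{-|v|^2}\prod_{a<a'}(v_a+u^*_a-v_{a'}-u^*_{a'})^2$.

Here $\kappa=\gamma/\beta$, where $\gamma$ is the total probability of the usual action at $u^*$, which does not depend on $\kappa$.

The third component is common to all kinds and secures Assumption 1. A type who changes her choice between $u^*$ and $u_s$ is within $O(|\xi|)$ of a tie at $u^*$. So the choice probabilities of this component vary by only $O(|\xi|^3)$.

The usual action thus has probability $\gamma(1+\varphi(x^b_s))+O(|\xi|^3)$ after signal $s$. With $\Phi=\max_s|\varphi(x^b_s)|$, observing it gives
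$$\zeta_s=\varphi(x^b_s)-\varphi(x^b_0)+O(\Phi^2+|\xi|^3), \tag{5.3}$$
while every action gives
$$|\zeta|=O(\Phi+|\xi|^3). \tag{5.4}$$
For $\varphi(x)=gx$, the usual action maps $\xi$ to $(I+gE_b)\xi+O(|\xi|^2)$. Hence any word can be carried out, up to second-order errors, by a finite list of agents who take their usual actions.

**Lemma 8.** *For every $z$ in a dense subset of $W$ and every linear functional $\omega$ on $W$, there is a finite list of kinds with the following property. If the initial point satisfies $|\xi|=O(\delta)$ and all agents take their usual actions, the final point satisfies*
$$\theta'=O(\delta),\qquad w'=w+\omega(w)_+\,z+O(\delta^{7/6}).$$
*The list uses each of the two nonlinear functions once. Neither the dense set nor the list depends on $\beta$.*

*Proof.* Let $\chi_s$ be the derivative of $x^1_s$ at $\xi=0$. On $H$, the differences $\chi_s-\chi_0$ are the rows of $M_1$. Since $n\ge2$, some pair $\chi_i,\chi_j$ is linearly independent on $H$. We use the convention $\theta_0=\zeta_0=0$. Put $\alpha=\omega(w)_+=O(\delta)$, evaluated at the initial $w$, and fix $e^\circ\in H\setminus\{0\}$.

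*Step 1.* Choose $B$ such that $\chi_i(Bw,w)=\omega(w)$ and $\chi_j(Bw,w)=0$ for all $w$. Apply a word realizing $(\theta,w)\mapsto(Bw,w)$. Now $|\xi|=O(\delta)$, $x^1_i=\omega(w)+O(\delta^2)$ and $x^1_j=O(\delta^2)$.

*Step 2.* Use one agent of kind $(1,x_+^{3/4})$. By (5.2), (5.3) and Hölder continuity, $|\theta|=O(\delta^{3/4})$ and $\theta_i-\theta_j=\alpha^{3/4}+O(\delta)$.

*Step 3.* Apply a word realizing $(\theta,w)\mapsto((\theta_i-\theta_j)e^\circ,w)$. Now $\theta=\alpha^{3/4}e^\circ+O(\delta)$. So far $w$ has changed by $O(\delta^{3/2})$.

*Step 4.* Use one agent of kind $(1,\varphi)$ with $\varphi(x)=\operatorname{sgn}(x)|x|^{2/3}$. She faces $x^1_s=\alpha^{3/4}\chi_s(e^\circ)+O(\delta)$. Both her increment $\zeta$ and the new $\theta$ therefore equal $\alpha^{1/2}e+O(\delta^{2/3})$, where
$$e_s=\varphi(\chi_s(e^\circ))-\varphi(\chi_0(e^\circ)).$$
We have $e\neq0$, because $M_1e^\circ\ne0$ and $\varphi$ is injective.

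*Step 5.* Apply a word from Lemma 7(ii) for this $e$. The actual increments are $\alpha^{1/2}\zeta^j+O(\delta^{2/3})$. By (5.2), Steps 4 and 5 together change $w$ by
$$\alpha\Big(N(e)+\sum_jN(\zeta^j)\Big)+O(\delta^{7/6}).$$
By Lemma 7(ii), the vector in parentheses ranges over a dense set. The word sends $\theta$ to zero up to second-order errors, and $|\xi|=O(\delta^{1/2})$ throughout. So finally $\theta=O(\delta)$. $\square$

### 5.3 Attraction

**Proposition 1.** *Let $m,n\geq2$ and $K=mn+1$. Suppose that $Q$ is elliptic and $P^*\in Z$ is simple, and let $\eta>0$. There are private values satisfying Assumption 1, and a neighborhood of $P^*$, such that from every prior in that neighborhood and in every state,*
$$\Pr(P^t\to P^*)\ge1-\eta .$$
*The sequence $(F^t)$ can be chosen to be periodic. Alternatively, it can be chosen to satisfy Assumption 2.*

*Proof.* Choose $z_0,\dots,z_d$ in the dense set of Lemma 8 such that $z_1,\dots,z_d$ is a basis of $W$ and $z_0=-\sum_{j\ge1}\alpha_jz_j$ with all $\alpha_j>0$. Let $w_j$ denote coordinates in this basis. A *round* has three parts:

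- the lists of Lemma 8 for $(\omega,z)=(w_j/\alpha_j,z_0)$, for $j=1,\dots,d$;
- the lists for $(\omega,z)=(-w_j,z_j)$, for $j=1,\dots,d$;
- a word realizing $(\theta,w)\mapsto(0,w)$.

Ignoring errors, the $j$th list of the first part makes $w_j$ nonpositive and raises no coordinate. The second part then sets each coordinate to zero. The maps $w\mapsto w+\omega(w)_+z$ are Lipschitz, so the errors add up to $O(\delta^{7/6})$. A round that starts from $|\xi|\le\delta$ therefore ends with $|\xi|=O(\delta^{7/6})$ if all actions are usual.

For arbitrary actions, (5.4) shows that one agent turns a bound $r$ on $|\xi|$ into $O(r)$, $O(r^{3/4})$ or $O(r^{2/3})$, according to her kind. Each of the $2d$ lists thus at worst halves the exponent. So there is $\bar\delta\in(0,1)$ such that, for a round starting from $|\xi|\le\delta\le\bar\delta$,
$$|\xi|\le\delta^{8/7}\ \text{at the end if all actions are usual},\qquad |\xi|\le\delta^{5^{-d}}\ \text{throughout in any case}. \tag{5.5}$$
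All these estimates tolerate an additional error $O(\delta^3)$ in every $\zeta$. We choose $\bar\delta$ so that (5.5) still holds when all choice probabilities are perturbed by at most $\delta^3$.

Repeat the round forever. Its length $J$ does not depend on $\beta$. Each agent's usual action is dominant with probability at least $1-3\beta$, independently across agents and of the state. Using auxiliary randomization, we can thus mark rounds as *good*, independently and with probability $p=(1-3\beta)^J$, so that all actions in a good round are usual.

Given $\delta_0$, put $\delta_{j+1}=\delta_j^{8/7}$ if round $j$ is good and $\delta_{j+1}=\delta_j^{5^{-d}}$ otherwise, for $j=0,1,\dots$. Then $\log\log(1/\delta_j)$ is a random walk with mean increment
$$p\log(8/7)-(1-p)\,d\log5 .$$
Fix $\beta$ so small that this is positive. This determines $\bar\delta$. For small enough $\delta_0$, with probability at least $1-\eta$, the walk stays above $\log\log(1/\bar\delta)$ and tends to infinity. If the prior has $|\xi|\le\delta_0$, then on this event (5.5) shows inductively that round $j$ starts from $|\xi|\le\delta_j$, and that $\xi\to0$. This proves the periodic case.

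To obtain Assumption 2, add independent Gaussian noise with covariance $\sigma_t^2I$ to the first two components of $F^t$. Their choice probabilities become Gaussian convolutions of bounded functions, hence analytic. Those of the third component are analytic already.

As $\sigma_t\to0$, the choice probabilities converge uniformly on compact sets. In round $j$, choose $\sigma_t$ so small that they change by at most $\delta_0^{3(8/7)^j}\le\delta_j^3$, and that the usual action remains dominant with probability at least $1-3\beta$. The preceding argument then applies unchanged. $\square$

### 5.4 Two actions

With two actions there is no second-order coordinate to correct, and a stability argument in the manner of Smith and Sørensen (2000) is enough.

**Proposition 2.** *If $A=2$ and $K>S$, there is a nonempty open set of environments that are not revealing. Failure occurs with identically distributed logit shocks.*

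*Proof.* Let $n+1$ of the $y_k$ be the vertices of a simplex and let another be its center. Give $\nu$ weight $\varepsilon$ on each vertex, $-(n+1)\varepsilon$ on the center and zero elsewhere. Then $\nu\in\mathcal N$ and $\Sigma(\nu)$ is positive definite. For small $\varepsilon>0$, take $P^*$ uniform, $\Pi_{0k}=1/2$ and $\Pi_{1k}=1/2+K\nu_k$. By (5.1), $D$ is a submersion at $P^*$. So every nearby environment also has a belief $P^*\in Z$ with $\Sigma(\nu^1)$ positive definite.

In any such environment $M_1$ has positive eigenvalues. Choose $g>0$, a norm and $r$ with $\|I-gM_1\|<r<1$. Choose the location and scale of the logit shocks so that the probability of action 1 has value $\beta$ and slope $g$ at $u^*$.

Near $P^*$, action 0 gives $\zeta=-gD/(1-\beta)+o(\|D\|)$ and action 1 gives $\zeta=gD/\beta+o(\|D\|)$. In both cases $D'=D+M_1\zeta+o(|\zeta|)$. For small $\beta$ there is thus a compact neighborhood $U$ of $P^*$ on which action 0 multiplies $\|D\|$ by at most $r$, and action 1 by at most $c/\beta$, with $c\geq1$ independent of $\beta$. On $U$, action 1 has probability at most $2\beta$ in every state.

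Take $\beta$ with $(1-2\beta)\log r+2\beta\log(c/\beta)<0$. Until beliefs leave $U$, $\|D(P^t)\|$ is bounded by its initial value times a product of independent, identically distributed factors with negative mean logarithm. These products are almost surely summable, and each step has length $O(\|D(P^t)\|)$. From priors close enough to $P^*$, beliefs therefore stay in $U$ forever with probability close to one. $\square$

## 6 The threshold

**Theorem 2.** *Let $A,S\ge3$ and $K=(A-1)(S-1)+1$. Almost every environment has the following property: it fails to be revealing if and only if $Z\ne\emptyset$ and $y_1,\dots,y_K$ lie on an ellipsoid.*

*Proof.* (If) Generic points lie on no quadric when $K>\ell$, and satisfy $L=V$ when $K\le\ell$. So for almost every $Q$, the ellipsoid condition makes $Q$ elliptic. Apply Lemma 6 and Proposition 1.

(Only if) If $Z$ is empty, apply Lemma 2. Otherwise suppose that the $y_k$ lie on no ellipsoid. The configurations that lie on an ellipsoid form a semialgebraic set, whose boundary is null. We may therefore assume that $(y_k)$ is outside its closure, and that the $y_k$ affinely span $\mathbb R^n$.

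We claim that $\Sigma(\nu)$ is positive definite for some $\nu\in\mathcal N$. If not, separation gives a nonzero positive semidefinite $\Lambda$ orthogonal to every $\Sigma(\nu)$. Then $(y_k^\top\Lambda y_k)_k$ is orthogonal to $\mathcal N$, so it is an affine function of $y_k$. Hence a nonzero convex quadratic $p$ vanishes at all the $y_k$.

The gradient of $p$ is nonzero at each $y_k$. Otherwise $p\geq 0$, and its zero set would be a proper affine subspace. So for small $\varepsilon>0$ the polynomial $p+\varepsilon|y|^2$ has a zero near each $y_k$. These zeros lie on an ellipsoid, a contradiction. The claim follows.

By Lemma 2, $Z$ is finite. For $\lambda^*\in Z$, put $\tau=-2\nu\cdot(\lambda-\lambda^*)$ and $\pi\equiv\lambda^*$. By (3.2), $\Delta\tau=\zeta^\top\Sigma(\nu)\zeta+O(|\zeta|^3)$. Lemma 4 applies on a small ball about $\lambda^*$, and excludes convergence to $\lambda^*$ from any ordinary prior. Lemmas 2 and 3 finish the proof. $\square$

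**Theorem 3.** *Fix $A,S\ge2$. Almost every environment is revealing for every $K$ if and only if $A\ge S/2+2$. Below this threshold there is a nonempty open set of environments that are not revealing, with $K=(A-1)(S-1)+1$ if $A\ge3$ and with any $K>S$ if $A=2$.*

*Proof.* Sufficiency is Theorem 1, and the case $A=2$ is Proposition 2. If $3\le A<S/2+2$, then $n\ge2$, and $mn<\ell$ by (2.1). Lemma 6 supplies an open set of environments to which Proposition 1 applies. $\square$

In these examples $Z$ is a proper algebraic subset of the open simplex. By Lemma 3, from almost every prior no cascade belief is reached at any finite date. Learning fails only in the limit, where GPR's counting argument does not reach.

## 7 Extensions: correlated private values

We now drop independence and Assumptions 1 and 2, and restore GPR's rank condition. The matrix $\Pi$ is *admissible* if $\sum_kx_k=0$ and $\Pi x\in\mathbb R\mathbf 1$ together imply $x=0$.

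**Assumption 3.** *Given state $k$, the process $(v^t,s^t)$ is stationary and ergodic, with one-period law $F(dv)\,q(s\mid k,v)$. The distribution $F$ does not depend on $k$, and its support contains $[0,1]^A$. The function $q$ is continuous in $v$, and for each $v\in[0,1]^A$ distinct states have distinct distributions $q(\cdot\mid k,v)$.*

An agent's private value now helps her interpret the history, so $P^t$ is no longer a sufficient statistic. We compare payoffs instead of computing strategies.

**Theorem 4.** *If $\Pi$ is admissible and Assumption 3 holds, learning is complete from every prior and in every equilibrium.*

*Proof.* Replace $v_a$ by $\tilde v_a=v_a-\max_{a'}v_{a'}$ in payoffs. Choices are unaffected, and undominated actions now have bounded payoffs. Define
$$g(v,P)=\max_a(\tilde v_a+\Pi_aP),\qquad \hat g(v,P)=\sum_s\max_a\sum_kP_k\,q(s\mid k,v)(\tilde v_a+\Pi_{ak}).$$
These functions are bounded and continuous, and $\hat g\ge g$. Let $U_t$ be the expected equilibrium payoff of agent $t$. Since $a^t$ is part of $h^{t+1}$,
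$$U_t=\mathbb E\big[\tilde v^t_{a^t}+\Pi_{a^t}P^{t+1}\big]\le\mathbb E\,g(v^t,P^{t+1}).$$
The function $g$ is Lipschitz in $P$, uniformly in $v$. So almost surely the ergodic theorem holds for $g(\cdot,P)$ simultaneously for all $P$. As $P^t\to P^\infty$,
$$\limsup_T\frac1T\sum_{t\le T}U_t\le\mathbb E\int g(v,P^\infty)\,dF. \tag{7.1}$$

Fix a date $t_0$. Any later agent can take the maximizing action in $\hat g(v^t,P^{t_0})$ for her signal $s^t$. The belief $P^{t_0}$ takes finitely many values. By the ergodic theorem, the average payoff of this rule converges almost surely to its one-period mean in the true state. Given $h^{t_0}$, the state has law $P^{t_0}$. Optimality therefore gives
$$\liminf_T\frac1T\sum_{t\le T}U_t\ge\mathbb E\int\hat g(v,P^{t_0})\,dF. \tag{7.2}$$
Let $t_0\to\infty$ and compare with (7.1). Almost surely, $\hat g(\cdot,P^\infty)=g(\cdot,P^\infty)$ on the support of $F$.

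Put $P=P^\infty$ and $v=\mathbf 1-\Pi P$. Let $\bar q_s$ and $p_s$ be the signal probabilities and posteriors computed from $P$ and $q(\cdot\mid\cdot,v)$. All actions tie under $P$, so
$$0=\hat g(v,P)-g(v,P)=\sum_s\bar q_s\max_a\Pi_a(p_s-P).$$
Also $\sum_s\bar q_s\Pi_a(p_s-P)=0$ for each $a$. Hence every action attains the maximum whenever $\bar q_s>0$. Admissibility gives $p_s=P$ for these signals. All states in the support of $P$ thus have the same $q(\cdot\mid k,v)$, and $P$ is degenerate. $\square$

## 8 Conclusion

For generic environments and almost all priors, the number of actions needed to guarantee learning is governed by the number of signals, however many states there are. Over the class of private values allowed by Assumptions 1 and 2, that number is exactly $\lceil S/2\rceil+2$. With fewer actions, a society with permanently diverse tastes can keep revising its beliefs forever and never rule out a single state.

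Two questions remain in the range $3\le A<S/2+2$. Our failures use private values that vary across agents and depend on the environment, and we do not know whether identically distributed values can produce them. We also have no counterpart to the ellipsoid criterion when there are more than $(A-1)(S-1)+1$ states.

## A Appendix

*Proof of Lemma 5.* We use the following case of Ax (1971, Theorem 3). If $f_1,\dots,f_j$, $j\ge1$, are analytic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_j,e^{f_1},\dots,e^{f_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.

Consider $c$ linearly independent vectors $\nu\in\mathbb Q^K$, each with zero sum. They define functionals $p\mapsto\sum_k\nu_kp(y_k)$ on the quadratics without constant term. For almost every $Q$, these functionals have rank $\min(c,\ell)$. Indeed, it suffices to attain this rank at one real configuration. Select $c$ coordinates on which the vectors are independent, choose the corresponding $y_k$ generically, and set the other $y_k$ to zero. There are countably many rational families, so we may assume that all of them have maximal rank.

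Suppose a curve as in the lemma exists. Write it as $\lambda(t)=\lambda(0)+(p_t(y_k))_k$, with $p_t$ nonconstant and analytic in $t$. Let $c$ be the dimension of the space of rational zero-sum vectors $\nu$ for which $\nu\cdot\lambda(t)$ is constant. The corresponding functionals annihilate every $p_t$. So $c<\ell$, and the functions $\lambda_k-\lambda_K$ generate a field of transcendence degree at most $\ell-c$.

Their exponentials are the odds $P_k/P_K$. These generate a field of transcendence degree at most $K-1-\ell$, because a semialgebraic set has the same dimension as its Zariski closure. The total is at most $K-1-c$. But $K-1-c\ge1$ of the functions $\lambda_k-\lambda_K$ are linearly independent over $\mathbb Q$ modulo constants. This contradicts Ax's theorem. $\square$

*Proof of Lemma 6.* By (5.1), simplicity depends only on $(y,\bar y,\nu^1,\dots,\nu^m)$. Write each $\nu^b$ as the orthogonal projection of a free vector onto $\mathcal N$. Each requirement then says that a rational function of free variables is nonzero. For (b), use the product of the squared differences of the $n^2$ numbers, which is symmetric in the $\mu_i$. Given (b), condition (c) is equivalent to linear independence of the matrices $M_1^iM_2M_1^j$, $0\le i,j<n$. It suffices to find, for each function separately, real values of the variables at which it is nonzero.

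For the invertibility of $(E_1,\dots,E_m)$ we may omit the factor $G$. We must make the tensors $\nu_k\otimes(y_k-\bar y)$ span $\mathbb R^m\otimes\mathbb R^n$, where $\nu_k=(\nu^b_k)_b$. Index the first $mn$ states by pairs $(b,s)$. Choose $c_{bs}>0$ with $\sum_sc_{bs}=1$ and $c_{11}\ne c_{21}$. With standard bases $(e_b)$ and $(e'_s)$, set $\bar y=0$ and
$$\nu_{(b,s)}=c_{bs}e_b,\qquad y_{(b,s)}=e'_s/c_{bs},\qquad \nu_K=-\sum_be_b,\qquad y_K=\sum_se'_s .$$
The $y_k$ affinely span $\mathbb R^n$, each $\nu^b$ lies in $\mathcal N$, and the tensors include every $e_b\otimes e'_s$.

For the other requirements, fix $\bar y$ with $G$ positive definite. Choose a basis $h_1,\dots,h_n$ with $h_1$ proportional to $\mathbf 1$ and $\sum_jh_jh_j^\top=\operatorname{diag}(3,9,\dots,3^n)$. Since $K\ge2n+1$, we can include $0$ and the points $\pm G^{-1/2}h_j$ among the $y_k$.

Put weight $1/2$ on each point of the $j$th pair and weight $-1$ on $0$. This gives an element of $\mathcal N$ with $G\Sigma(\nu)=G^{1/2}h_jh_j^\top G^{-1/2}$. Let $\nu^1$ be the sum of these elements and $\nu^2$ the first of them. Then $M_1$ is invertible, and (b) and (c) hold. Invertibility of each other $M_b$ follows by symmetry.

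Now consider triples $(Q,X,P^*)$ with $P^*\in Z$ and affinely spanning $y_k$. They are parametrized by $(y,P^*,\nu,\bar X)$, and form a manifold of dimension
$$nK+(K-1)+m(K-n-1)+m=(n+m)K .$$
The map $P^*\mapsto\bar y$ is a submersion. So the triples with $P^*$ not simple form a semialgebraic set of smaller dimension. Its projection to the $(n+m)K$-dimensional space of pairs $(Q,X)$ is null. This proves the first claim.

Suppose $mn<\ell$, so that $K\le\ell$. The restrictions of quadratics to a sphere form a space of dimension $\ell$. Hence a small sphere inside the signal simplex contains $K$ points at which quadratics take arbitrary values. For nearby configurations the evaluation map remains onto and its kernel varies continuously. The kernel therefore still contains a polynomial with positive definite quadratic part. This gives an open set of elliptic $Q$.

Choose such a $Q$, an interior $P^*$ and small $\nu^b\in\mathcal N$ satisfying (a)–(c). Set $\Pi_{0k}=1/2$ and $\Pi_{bk}=1/2+\nu^b_k/P^*_k$. By (a) and the implicit function theorem, a simple cascade belief persists in all nearby environments. $\square$

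*Proof of Lemma 7.* (i) Each $E_b$ is diagonalizable over $\mathbb R$, since $V=H\oplus\ker E_b$. If a polynomial $p$ has only real roots and $p(0)=1$, then $p(E_b)$ is realized by a word.

Such a polynomial can take any prescribed values at the distinct eigenvalues $\mu$ of $M_b$. To see this, take the interpolating polynomial with value 1 at zero, and add a large multiple of $x\prod_\mu(x-\mu)$. Thus words realize every $\exp(tE_b)$. They also realize every map $(\theta,w)\mapsto(R\theta,w)$ with $R$ diagonal in an eigenbasis of $M_1$.

Work in that basis, and write linear maps from $V$ to $H$ as pairs $(R,B)$. Thus $E_1=(M_1,0)$ and $E_b=(M_b,B_b)$. Let $\mathfrak g$ be the Lie algebra generated by the $E_b$. We use an eigenspace argument familiar from Jurdjevic and Kupka (1981). Bracketing with $E_1$ multiplies the $(i,j)$ entry of $R$ by $\mu_i-\mu_j$ and row $i$ of $B$ by $\mu_i$. By (a) and (b), these $n^2$ multipliers, with $i\neq j$, are distinct and nonzero. So $\mathfrak g$ contains the corresponding components of each $E_b$.

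By (c), $\mathfrak g$ contains every off-diagonal matrix unit, and hence all $(R,0)$ with $\operatorname{tr}R=0$. It also contains each single row of each $B_b$, and brackets with matrix units move that row to any position. By (a), these rows span the dual of $W$. Hence $\mathfrak g$ contains all $(R,B)$ with $\operatorname{tr}R=0$.

The finite products of the $\exp(tE_b)$, $t\in\mathbb R$, form the connected Lie subgroup with algebra $\mathfrak g$ (Jurdjevic and Sussmann, 1972). They therefore include all the maps in (i) with $\det R=1$. Every square matrix is a product of a rotation, a real diagonal matrix and a rotation, so (i) follows.

(ii) Since $L=V$, we have $z=(p(y_k))_k$ for some quadratic $p$. Subtract a large multiple of the equation of the ellipsoid, so that the quadratic part of $p$ becomes negative definite. Write that part as $-\frac12\sum_{i=1}^n(e^i\cdot y)^2$ with all $e^i\ne0$. Taking $W$-components gives $z=\sum_iN(e^i)$.

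Fix $g\ne0$ with $I+gM_1$ invertible. By the proof of (i), products of exponentials act transitively on $H\setminus\{0\}$. Start from $\theta=e$. For each $i$ in turn, use such a product to move $\theta$ to $(gM_1)^{-1}e^i$, and then apply $I+gE_1$. This step has increment $e^i$ and leaves $\theta\ne0$.

After the last $i$, use one more product to move $\theta$ close to zero, and apply a fixed word realizing $(\theta,w)\mapsto(0,w)$. If $\theta$ is close enough to zero, this word contributes less than $\varepsilon/2$ to $\sum_jN(\zeta^j)$.

Finally, replace each $\exp(tE_b)$ by $(I+tE_b/J)^J$. As $J\to\infty$, the endpoints of these pieces converge to the intended ones. Each piece has $J$ increments of size $O(1/J)$, and so contributes $O(1/J)$ to the sum. For large $J$ the resulting word has the required properties. $\square$
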